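# A Kaplan–Yorke formula for the estimation of the jump rate of piecewise-deterministic Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A piecewise-deterministic Markov process follows a flow between random jumps. Its jump rate at a state $x$ can be estimated from the post-jump locations lying near any point of the backward orbit of $x$. We ask how far back one should look when this orbit never leaves the state space, as happens on an attractor. For an $s$-Hölder rate and $n$ observed jumps, we show that the error $n^{-s/(2s+D)+o(1)}$ is attainable, where $D$ is given by the Kaplan–Yorke formula with the mean jump rate added to the sum of the Lyapunov exponents. We prove that this exponent is minimax at isolated equilibria and periodic orbits in any dimension, and at typical points of a class of strange attractors that includes the Lorenz attractor. It is reached by going back a time proportional to $\log n$, with an explicit constant.

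## 1 Introduction

Davis [10] defined piecewise-deterministic Markov processes (PDMPs) to describe systems whose only source of randomness is a sequence of jumps. Such a process moves along a flow $\Phi$ in a domain $E\subset\mathbb R^d$. It jumps at a state-dependent rate $\lambda$, or when it reaches $\partial E$, and a kernel $\mathcal Q$ selects the point from which it restarts. Cell division, network congestion and crack growth have all been modeled in this way [2, 4]. We call the path between two jumps an *excursion*, and the time since the last jump its *age*.

We study the estimation of $\lambda(x)$ from the first $n$ jumps of one trajectory. Azaïs and Muller-Gueudin [4] observed that this can be done from any point $\xi=\Phi_{-\tau}(x)$ of the backward orbit, because an excursion started at $\xi$ has hazard $\lambda(x)$ at age $\tau$. They attach a kernel estimator to each $\xi$, all with the same rate of convergence. They keep the one maximizing $\kappa_x(\xi)$, the invariant density of the post-jump locations at $\xi$ times the probability of surviving to age $\tau$. Survival decays exponentially, so this rule never selects the remote past.

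However, the backward orbit lasts forever when $x$ lies on an equilibrium, a cycle or a strange attractor, and a contracting flow may bring many old excursions very close to $x$. Can the remote past then improve the rate of convergence, and how far back should one go? We have not found this question in the literature.

Outside [4], nonparametric results on the jump rate mostly concern one-dimensional monotone flows [2, 12, 17], while [3] estimates the law of the inter-jumping times on general spaces. In dimension $d$, hazard estimators such as that of [20] lead to the usual rate $n^{-s/(2s+d)}$ where the occupation density is positive and finite. It is known that an exploding design density [13], a small local dimension [16] or a thin domain [8] changes pointwise rates. In those works the local geometry is given, whereas here it is created by the flow and depends on the unknown $\lambda$. At a one-dimensional sink, our exponent reduces to the tail index exponent of Hall and Welsh [14].

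On the dynamical side, Kaplan and Yorke [15] proposed a formula for the dimension of an attractor in terms of its Lyapunov exponents. It is an upper bound in general [11, 18], and Young [24] proved equality for Sinai–Ruelle–Bowen measures on surfaces. A formula for the pointwise dimension of an attractor's measure at fixed points is studied in [26]. These results involve no jumps. Singularities of the invariant densities of switching systems are described in [6] in dimension one, and in [5] for a planar linear model.

Two difficulties arise. Old excursions reach $x$ along thin curved sheets, on which the usual Gram matrices of local polynomial estimators degenerate. Moreover, on a chaotic attractor, exponentially many sheets pass near $x$, and a lower bound must control all of them.

Our answer involves the Lyapunov exponents $\chi_1\ge\dots\ge\chi_d$ of the backward orbit and the mean jump rate $\bar\lambda$ along it. Let $k$ be the largest integer in $\{0,\dots,d\}$ such that $\bar\lambda+\chi_1+\dots+\chi_k\ge0$. Set
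$$
D=k+\frac{\bar\lambda+\chi_1+\dots+\chi_k}{|\chi_{k+1}|}\quad\text{if }k<d,\qquad D=d\quad\text{if }k=d.\tag{1}
$$
Theorem 3.2 shows that the rate $n^{-s/(2s+D)+o(1)}$ is attainable for every $s>0$, with no hyperbolicity assumption, by an estimator that does not use $D$. This beats the usual rate exactly when the flow contracts volume faster than the process jumps. Theorem 3.4 gives the matching lower bound in two situations, and Corollary 3.7 determines the ages that must be observed. We identify exponents only and do not study the factors $n^{o(1)}$. The lower bound needs some global condition on the flow, as Subsection 4.3 shows.

Section 2 describes the model, Section 3 states the results and Section 4 treats three examples. The proofs are in Appendices A, B and C.

## 2 Problem formulation

**List of notations.** $B(x,h)$ is a closed Euclidean ball, $\mathrm{Leb}$ is Lebesgue measure and $\nabla$ denotes the differential. With $r=\lceil s\rceil-1$, the Hölder norm $\|f\|_s$ on $\mathbb R^d$ adds the sup-norms of the derivatives of order at most $r$ and the $(s-r)$-Hölder constants of those of order $r$. Positive constants $c,C$ may change from line to line. They never depend on $n$, $h$, $t$, $\tau$ or on the element $\lambda$ of the class $\mathcal H$ defined below.

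### 2.1 Definition and notation

The state space $E\subset\mathbb R^d$ is open and bounded. The flow $(\Phi_t)$ is generated by a $C^\infty$ vector field $b$. Only the values of $b$ near $\overline E$ matter, so we take $b$ compactly supported. Let $t^+(\xi)\in(0,\infty]$ be the time at which the orbit of $\xi$ hits $\partial E$.

The jump times are $0=T_0<T_1<\cdots$, with $S_{i+1}=T_{i+1}-T_i$, and $X_t=\Phi_{t-T_i}(Z_i)$ on $[T_i,T_{i+1})$. Given the past and $Z_i=\xi$, the variable $S_{i+1}$ has survival function
$$
G(\xi,t)=\mathbf 1_{\{t<t^+(\xi)\}}\exp\Big(-\int_0^t\lambda(\Phi_v\xi)\,dv\Big).
$$
Then $Z_{i+1}$ is drawn from $\mathcal Q(Z_{i+1}^-,\cdot)$, where $Z_{i+1}^-=\Phi_{S_{i+1}}(Z_i)$. The law of $Z_0$ does not depend on $\lambda$. The $i$-th jump is *spontaneous* if $Z_i^-\in E$. The process $\mathcal N_t$ counting spontaneous jumps has intensity $\lambda(X_t)$ [10].

As in [4], $\Phi$ and $E$ are known and one observes $(Z_i,S_{i+1})_{0\le i<n}$, and hence the path on $[0,T_n)$.

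### 2.2 Assumptions

Write $\mathcal C_x=\{\Phi_{-t}x:t\ge0\}$.

**Assumption 2.1.** The point $x$ is *regular*, in the following sense.

- The closure of $\mathcal C_x$ is contained in $E$.
- There is a probability measure $m$ such that $t^{-1}\int_0^tg(\Phi_{-v}x)\,dv\to\int g\,dm$ as $t\to\infty$, for every continuous $g$.
- There are a basis $e_1,\dots,e_d$ and numbers $\chi_1\ge\dots\ge\chi_d$ such that
$$
\frac1t\log|\nabla\Phi_{-t}(x)e_i|\to-\chi_i,\qquad \frac1t\log|\det\nabla\Phi_{-t}(x)|\to-\sum_i\chi_i .
$$

If $m$ is an ergodic invariant probability of the flow with support in $E$, then $m$-almost every point is regular, by the theorems of Birkhoff and Oseledets [7]. In particular, every point of an equilibrium or periodic orbit contained in $E$ is regular.

**Assumption 2.2.** For every $y\in\overline E$, the measure $\mathcal Q(y,\cdot)$ has a density $\mathcal Q(y,\xi)\le q_+$ on $E$. Moreover $\mathcal Q(y,\xi)\ge q_->0$ for $\xi$ in a fixed neighborhood $U\subset E$ of $\overline{\mathcal C_x}$.

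Fix $s,L>0$ and a reference rate $\lambda_0$ with $\|\lambda_0\|_s<L$ and $\inf\lambda_0>0$. The parameter class and the minimax risk are
$$
\mathcal H=\{\lambda:\ \|\lambda\|_s\le L,\ \lambda_0/2\le\lambda\le\lambda_0\},\qquad
\mathcal R_n=\inf_{\widetilde\lambda}\sup_{\lambda\in\mathcal H}\mathbb E_\lambda|\widetilde\lambda-\lambda(x)| .
$$
From now on $\bar\lambda=\int\lambda_0\,dm$.

## 3 Estimation procedure

### 3.1 A criterion along the reverse flow

For $u\ge0$, define
$$
K(u)=\bar\lambda u+\sum_{i=1}^d(1+\chi_iu)_+ .
$$
Informally, pulling $B(x,h)$ back for a time $\tau$ gives a box with sides $he^{-\chi_i\tau}$, truncated when they reach the size of $E$. Weighting the criterion of [4] by the volume of this box gives
$$
\kappa_x(\Phi_{-\tau}x)\prod_i\min(1,he^{-\chi_i\tau})\approx h^{K(u)}\qquad\text{at }\tau=u|\log h|.
$$
This suggests minimizing $K$.

The function $K$ is convex, with right derivative $\bar\lambda+\sum_{i:\,1+\chi_iu>0}\chi_i$. Its smallest minimizer is therefore $u_*=1/|\chi_{k+1}|$ if $k<d$, and $u_*=0$ if $k=d$. Its minimum is the number $D$ of (1).

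### 3.2 An attainable rate

We use a recursive polynomial regression that ignores a state as soon as the fit there is more precise than the Taylor approximation. This selection rule is adapted from the one used for misspecified linear bandits in [25].

Let $\varphi(y)$ be the vector of the monomials in $y-x$ of degree less than $s$. Define the matrix $V_t$ and the weight $w_t\in[0,1]$ by
$$
V_t=I+\int_0^tw_v\,\varphi(X_v)\varphi(X_v)^\top dv,\qquad
w_t=\Big(1-\frac{|X_t-x|^{2s}}{\ell_t}\Big)_+,\qquad
\ell_t=\varphi(X_t)^\top V_t^{-1}\varphi(X_t).
$$
Between jumps this is a differential equation whose right-hand side is bounded and locally Lipschitz in $V$. It therefore has a unique continuous adapted solution. Set
$$
\widehat\lambda^n(x)=\varphi(x)^\top V_{T_n}^{-1}\sum_{i=1}^nw_{T_i-}\,\varphi(Z_i^-)\mathbf 1_{\{Z_i^-\in E\}},\qquad
\sigma_n^2=\varphi(x)^\top V_{T_n}^{-1}\varphi(x).
$$

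**Proposition 3.1.** *Uniformly in $\lambda\in\mathcal H$, we have $|\widehat\lambda^n(x)-\lambda(x)|\le C\sigma_n\log n$ with probability $1-O(n^{-2})$.*

*Proof.* See Appendix B.2. □

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, for every $\delta>0$,*
$$
\sup_{\lambda\in\mathcal H}\mathbb P_\lambda\Big(|\widehat\lambda^n(x)-\lambda(x)|>n^{-\frac{s}{2s+D}+\delta}\Big)=O(n^{-2}).
$$
*Truncating the estimator to $[0,L]$ thus gives $\mathcal R_n\le n^{-s/(2s+D)+o(1)}$.*

*Proof.* See Appendix B. □

**Remark 3.3.** The estimator does not depend on $\lambda_0$, which may therefore be taken equal to the true rate. The error is then almost surely at most $n^{-s/(2s+D)+o(1)}$.

For this almost sure statement, Assumption 2.2 can be replaced by conditions of the kind used in [4]. Suppose that the law of $Z_i$ converges in total variation to $\nu_\infty$ from every starting point, that $\mathcal Q(y,\cdot)$ is bounded and Lipschitz uniformly in $y$, and that the continuous density of $\nu_\infty$ is positive on $\overline{\mathcal C_x}$. The end of Appendix B explains the change.

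### 3.3 Optimality of the exponent

Let $\underline{\dim}\,m$ be the $m$-essential infimum of $\liminf_{h\to0}\log m(B(y,h))/\log h$. We consider two situations.

**(I)** The point $x$ lies on an equilibrium or periodic orbit $\Gamma\subset E$, and $\Gamma$ is the only complete orbit contained in $\overline E$.

**(II)** The measure $m$ is invariant and ergodic, with support in $E$, and
$$
\chi_d<0,\qquad \underline{\dim}\,m\ \ge\ d-1+\frac{\chi_1+\dots+\chi_{d-1}}{|\chi_d|}.\tag{2}
$$
The point $x$ lies outside an $m$-null set, which depends only on $\Phi$, $E$ and $m$.

Situation (I) allows saddles as well as attracting orbits. Condition (2) holds when $\chi_d<0$ and $m$ satisfies the classical Kaplan–Yorke formula with a dimension in $[d-1,d)$.

**Theorem 3.4.** *Under Assumption 2.2, in both situations,*
$$
\lim_{n\to\infty}\frac{\log\mathcal R_n}{\log n}=-\frac{s}{2s+D}.
$$
*This holds whether or not $\mathcal Q$ is known.*

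*Proof.* See Appendix C. □

The next statement is the flow version of an inequality of Young [24]. It shows that (II) covers chaotic Sinai–Ruelle–Bowen measures in dimension three.

**Proposition 3.5.** *Let $d=3$ and let $m$ be ergodic, with support in $E$ and $\chi_1>\chi_2=0>\chi_3$. If the entropy of $\Phi_1$ under $m$ equals $\chi_1$, then (2) holds.*

*Proof.* See Appendix A.3. □

**Remark 3.6.** For any ergodic $m$ supported in $E$ with $\chi_d<0$, the proof of Theorem 3.4 gives the lower bound at $m$-almost every point, with $D$ replaced by
$$
\min\{D,\ \underline{\dim}\,m+\bar\lambda/|\chi_d|\}.
$$
If $m$ satisfies the classical formula $\underline{\dim}\,m=\min_{u\ge0}\sum_i(1+\chi_iu)_+$, in any codimension, the two exponents thus differ by $O(\bar\lambda)$.

### 3.4 How far back should one look?

Let $\gamma_*=u_*/(2s+D)$. For $\gamma>0$, let $\mathcal R_n^\gamma$ be the minimax risk of the estimators that use only the censored data $(Z_i,\min(S_{i+1},\gamma\log n))_{i<n}$.

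**Corollary 3.7.** *In the setting of Theorem 3.4, the following statements hold.*

- *If $\gamma>\gamma_*$, then $\mathcal R_n^\gamma=n^{-s/(2s+D)+o(1)}$.*
- *If $\gamma<\gamma_*$ and $\mathcal Q(y,\cdot)$ does not depend on $y$, then $\mathcal R_n^\gamma\ge c\,n^{-s/(2s+D')}$ for some $D'>D$.*

*Proof.* See Appendix C.2. □

The condition on $\mathcal Q$ prevents $Z_{i+1}$ from revealing the censored part of an excursion. Under this condition, if $D<d$, every estimator of [4] attached to a fixed age loses a power of $n$, whatever its bandwidths. So does any combination of these estimators over a bounded range of ages.

## 4 Examples

### 4.1 Equilibria and cycles

Let $b$ be linear with no eigenvalue on the imaginary axis, and let $x=0\in E$. Then (I) holds, the $\chi_i$ are the real parts of the eigenvalues, and $\bar\lambda=\lambda_0(0)$. If the equilibrium is stable and $\lambda_0(0)\le|\chi_1|$, then $D=\lambda_0(0)/|\chi_1|$ and
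$$
\mathcal R_n=n^{-\frac{s|\chi_1|}{2s|\chi_1|+\lambda_0(0)}+o(1)}
$$
in every dimension. In the absence of forced jumps, $\lambda(0)$ is the tail index of $e^{S_i}$, which explains the agreement with [14].

On a planar limit cycle satisfying (I), with Floquet exponent $-a<0$, one finds $D=\min(2,1+\bar\lambda/a)$.

### 4.2 The Lorenz attractor

Take the Lorenz field with parameters $(10,28,8/3)$, and a bounded neighborhood $E$ of its attractor. By [23] and [1, Theorem B and Corollaries 2 and 4], the physical measure $m$ is ergodic, has exponents $\chi_1>0=\chi_2>\chi_3$, and has entropy $\chi_1$. The divergence of the field is $-41/3$. Proposition 3.5 and Theorem 3.4 give the minimax exponent at $m$-almost every point, with
$$
D=\min\Big(3,\ 2+\frac{\bar\lambda+\chi_1}{41/3+\chi_1}\Big).
$$
The usual three-dimensional exponent is thus optimal if and only if $\bar\lambda\ge41/3$. With the numerical value $\chi_1\approx0.906$ and $\bar\lambda=1$, one gets $D\approx2.13$.

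### 4.3 A sink fed by a saddle

Isolation cannot be dropped from (I). Let $E=(-1,2)\times(-1,1)$, let $\mathcal Q$ be uniform, and take $\lambda_0=1/4$, $s\le1$ and
$$
b(y)=\Big(y_1(1-y_1),\ -\big(\tfrac14+5(1-y_1)^2\big)y_2\Big).
$$
The sink $x=(1,0)$ has exponents $-1/4$ and $-1$, so $D=1$.

Consider an excursion with $\xi_1\in[h^{1/5},2h^{1/5}]$, at an age $t\in\frac65|\log h|+[1,2]$. Then
$$
1-y_1(t)\le \frac{e^{-t}}{\xi_1}\le \frac he,\qquad 
\int_0^t(1-y_1)^2\,dv=\log\frac{y_1(t)}{\xi_1}-y_1(t)+\xi_1\ge\tfrac15|\log h|-C .
$$
Hence $|y_2(t)|=o(h)$, and the excursion is in $B(x,h)$. It starts in this strip and survives these ages with probability at least $ch^{1/5+3/10}=ch^{1/2}$.

Take $h=n^{-1/(2s+1/2)}$. Proposition 3.1 and inequalities (8) and (11) below give an error $O(n^{-s/(2s+1/2)}\log n)$, which is better than (1) predicts. The saddle at the origin has compressed the excursions before they reach the sink.

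## Appendix A. Geometry of the reverse flow

### A.1 Lyapunov frames

We use a finite-time version of Lyapunov charts [7]. Let $x_j=\Phi_{-j}x$ and $\Delta=\mathrm{diag}(e^{\chi_i})$. Let $F_j$ be the matrix with columns $e^{j\chi_i}\nabla\Phi_{-j}(x)e_i$. By Assumption 2.1, the norms of its columns and the modulus of its determinant are $e^{o(j)}$. The chain rule and Cramer's rule give
$$
\nabla\Phi_1(x_j)F_j=F_{j-1}\Delta,\qquad \max_{j\le\tau}\big(\|F_j\|+\|F_j^{-1}\|\big)=e^{o(\tau)}.\tag{3}
$$

**Lemma A.1.** *If $u>0$ and $1+\chi_du>0$, then $|\Phi_{-t}y-\Phi_{-t}x|\to0$ as $h\to0$, uniformly in $y\in B(x,h)$ and $0\le t\le u|\log h|$.*

*Proof.* Put $z_j=F_j^{-1}(\Phi_{-j}y-x_j)$. For $j\le u|\log h|$, Taylor's formula and (3) give
$$
|z_{j+1}|\le e^{-\chi_d}|z_j|\,(1+h^{-o(1)}|z_j|).
$$
On this range $he^{-j\chi_d}\le h^a$, where $a=\min(1,1+\chi_du)>0$. Since $(1+h^{a-o(1)})^{u|\log h|}\to1$, induction yields $|z_j|\le Che^{-j\chi_d}\le Ch^a$. We conclude by (3), and by the Lipschitz continuity of the flow between integer times. □

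### A.2 A family of old excursions

The next lemma applies beyond the range of Lemma A.1. Its proof uses Shilnikov's device of prescribing some coordinates at each end of an orbit [21].

**Lemma A.2.** *Fix $\varepsilon>0$ and $u>0$, with $1+\chi_iu\ne0$ for all $i$. For every large integer $\tau$, with $h=e^{-\tau/u}$, there is a smooth injective map $\Xi:[-1,1]^d\to E$ with the following properties.*

1. *We have $|\Phi_t\Xi(v)-\Phi_{t-\tau}x|\le h^{\varepsilon/2}$ for $-1\le t\le\tau$.*
2. *The map $\Psi=\Phi_\tau\circ\Xi$ takes its values in $B(x,h)$, and $\Psi(0)=x$. Its derivatives of each order are bounded uniformly in $\tau$.*
3. *We have $|\det\nabla\Xi|\ge h^{\sum_i(1+\chi_iu)_++(d+1)\varepsilon}$.*

*Proof.* We use maximum norms for the coordinates. For $0\le j\le\tau$, put
$$
r_j=h^\varepsilon e^{-j/u},\qquad \psi_j(z)=x_{\tau-j}+r_jF_{\tau-j}z.
$$
By (3),
$$
\psi_{j+1}^{-1}\circ\Phi_1\circ\psi_j(z)=Az+g_j(z),\qquad A=e^{1/u}\Delta,
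$$
with $g_j(0)=0$ and $\nabla g_j(0)=0$. For $l\ge2$ we have $\|\nabla^lg_j\|_\infty\le C_lh^{-o(1)}r_j^{l-1}$. Hence every $C^N$ norm of $g_j$ on the ball of radius 3 is $O(h^{\varepsilon/2})$, uniformly in $j$.

No diagonal entry of $A$ equals 1. Split $z=(z^+,z^-)$ and $A=A_+\oplus A_-$ so that $\|A_+^{-1}\|<1$ and $\|A_-\|<1$. One of the blocks may be empty. For $|v|<2$, we seek an orbit $z_{j+1}=Az_j+g_j(z_j)$ with $z_\tau^+=v^+$ and $z_0^-=v^-$. This is equivalent to
$$
z_j^+=A_+^{j-\tau}v^+-\sum_{l=j}^{\tau-1}A_+^{j-l-1}g_l^+(z_l),\qquad
z_j^-=A_-^jv^-+\sum_{l=0}^{j-1}A_-^{j-l-1}g_l^-(z_l).
$$
In $(\mathbb R^d)^{\tau+1}$ this system reads $\mathbf z=\mathcal Lv+\mathcal T(\mathbf z)$, with $\mathcal L$ linear and $\|\mathcal L\|\le1$. The sums are geometric, so every $C^N$ norm of $\mathcal T$ on the ball of radius 3 is $O(h^{\varepsilon/2})$, with constants independent of $\tau$.

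The contraction principle gives a unique solution $\mathbf z(v)$ in this ball. It is smooth in $v$, and $\mathbf z(0)=0$. Differentiating the equation repeatedly and using $\|(I-\nabla\mathcal T)^{-1}\|\le2$ bounds each of its derivatives uniformly in $\tau$.

Set $\Xi(v)=\psi_0(z_0(v))$. This map is injective, because $z_0$ determines the whole orbit and hence $v$. Since $\Phi_j\Xi(v)=\psi_j(z_j(v))$, property 1 follows from (3). Property 2 follows from $\Psi(v)=x+h^{1+\varepsilon}F_0z_\tau(v)$.

For property 3, let $J_j^\pm=\partial z_j^\pm/\partial v^+$, so that $J_0^-=0$ and $J_\tau^+=I$. By induction, $J_j^-=H_jJ_j^+$ with $\|H_j\|\le1$. Indeed, this relation gives
$$
J_{j+1}^+=\big(A_++O(h^{\varepsilon/2})\big)J_j^+,\qquad 
H_{j+1}=\big(A_-H_j+O(h^{\varepsilon/2})\big)\big(A_++O(h^{\varepsilon/2})\big)^{-1}.
$$
As $z_0^-=v^-$ and $\tau h^{\varepsilon/2}\to0$, we obtain
$$
|\det\nabla z_0|=|\det J_0^+|=(1+o(1))(\det A_+)^{-\tau}=(1+o(1))\,h^{\sum_i(1+\chi_iu)_+}.
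$$
Finally, $|\det\nabla\psi_0|=h^{d\varepsilon+o(1)}$. □

### A.3 Proof of Proposition 3.5

Let $B_T(y,\eta)=\{z:|\Phi_tz-\Phi_ty|\le\eta\text{ for }0\le t\le T\}$. The Brin–Katok theorem [9] states that, for $m$-almost every $y$,
$$
\lim_{\eta\to0}\liminf_{T\to\infty}-T^{-1}\log m(B_T(y,\eta))
$$
equals the entropy. Fix $\varepsilon\in(0,1/2)$. There are thus $\eta,T_0>0$ and a set $W$ of positive measure such that $m(B_T(y,\eta))\le e^{-(1-\varepsilon)\chi_1T}$ for $y\in W$ and $T\ge T_0$.

For almost every $x$ and all small $h$, Birkhoff's theorem provides a time $a$ such that
$$
1-2\varepsilon\le a|\chi_3|/|\log h|\le1-\varepsilon,\qquad y=\Phi_{-a}x\in W.
$$
Put $a'=(1-\varepsilon)|\log h|/\chi_1$. Apply Lemma A.1 to the flow and to its time reversal. For a small fixed $\rho>0$ and all small $h$, it gives
$$
Y=\bigcup_{0\le v\le\rho}\Phi_{-v}B(x,h)\subset\Phi_a\big(B_{a+a'}(y,\eta)\big).
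$$
The entropy is positive, so $b(x)\ne0$ almost everywhere. For $\rho$ small, an orbit segment of duration $\rho$ therefore spends a time at most $Ch$ in $B(x,h)$. By invariance,
$$
\rho\,m(B(x,h))=\int\!\!\int_0^\rho\mathbf 1_{B(x,h)}(\Phi_vz)\,dv\,m(dz)\le Ch\,m(Y)\le Ch\,e^{-(1-\varepsilon)\chi_1(a+a')}.
$$
Letting $\varepsilon\to0$ gives $\underline{\dim}\,m\ge2+\chi_1/|\chi_3|$. □

## Appendix B. Proof of Theorem 3.2

### B.1 Plan of the proof

Write $V=V_{T_n}$, $\theta=V^{-1}\varphi(x)/\sigma_n$ and $P=\theta^\top\varphi$. Then $\theta^\top V\theta=1$, so the random polynomial $P$ satisfies
$$
P(x)=\sigma_n,\qquad|\theta|\le1,\qquad\int_0^{T_n}w_tP(X_t)^2\,dt\le1.\tag{4}
$$
We first bound the error by $C\sigma_n\log n$. We then show that $P$ is small somewhere in every well-visited set near $x$. Interpolation in the coordinates of Lemma A.2 transfers this bound to $P(x)$.

### B.2 Remainder and martingale terms

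We prove Proposition 3.1. Taylor's formula gives $\lambda=\vartheta^\top\varphi+R$, with $|\vartheta|\le C$ and $|R(y)|\le C|y-x|^s$. With
$$
M=\int_0^{T_n}w_{t-}\varphi(X_{t-})\,(d\mathcal N_t-\lambda(X_t)dt),
$$
we have
$$
\widehat\lambda^n(x)-\lambda(x)=\sigma_n\Big(\theta^\top M-\theta^\top\vartheta+\int_0^{T_n}w_tP(X_t)R(X_t)\,dt\Big).\tag{5}
$$
We work on the event $\{T_n\le n^2\}$, whose complement has probability at most $ne^{-cn}$. On this event $|M|+\|V\|\le Cn^2$.

The weight $w_t$ vanishes unless $|X_t-x|^{2s}<\ell_t$. Hence
$$
\int_0^{T_n}w_tR(X_t)^2dt\le C\int_0^{T_n}w_t\ell_t\,dt=C\log\det V\le C\log n.\tag{6}
$$
By (4), (6) and the Cauchy–Schwarz inequality, the last two terms in the bracket of (5) are $O(\sqrt{\log n})$.

For a deterministic vector $\zeta$ with $|\zeta|\le1$, the process $f_t=w_{t-}\zeta^\top\varphi(X_{t-})$ is bounded and predictable. Thus $\exp(\int f\,d\mathcal N-\int(e^f-1)\lambda\,dt)$ is a supermartingale. Since $(e^f-1-f)\lambda\le Cf^2$ and $w^2\le w$, we get
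$$
\mathbb P_\lambda(\zeta^\top M>C\zeta^\top V\zeta+a)\le e^{-a}\qquad(a>0).\tag{7}
$$
Apply (7) to all points of an $n^{-2}$-net of the unit ball, which has polynomial cardinality, with $a$ a large multiple of $\log n$. Replacing $\pm\theta$ by a nearest point of the net changes the linear and quadratic terms by $O(1)$. Therefore $|\theta^\top M|\le C\log n$ with probability $1-O(n^{-2})$. □

### B.3 Occupation times and interpolation

For a compact set $W\subset B(x,h)$, let $\mathcal O(W)=\int_0^{T_n}\mathbf 1_W(X_t)\,dt$. We claim that
$$
\min_WP^2\le2\max\big(h^{2s},1/\mathcal O(W)\big).\tag{8}
$$
If $w_t\ge1/2$ whenever $X_t\in W$, this follows from (4). Otherwise $\ell_t<2h^{2s}$ at some time when $X_t\in W$, and then $P(X_t)^2\le\ell_t\,\theta^\top V_t\theta\le2h^{2s}$. This proves (8).

Fix $u$ as in Lemma A.2, a number $0<\varepsilon<s/(d+1)$ and an integer $N\ge s/\varepsilon$. Take
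$$
\tau=\Big\lfloor\frac{u\log n}{2s+K(u)}\Big\rfloor,\qquad h=e^{-\tau/u},
$$
so that $nh^{K(u)}$ is of order $h^{-2s}$.

Choose points of $(-1,1)^d$ at which interpolation by polynomials of degree less than $N$ is uniquely solvable. The interpolation determinant stays away from zero when these points move in small closed cubes $I_j$. Hence every such polynomial $\Pi$ satisfies $|\Pi(0)|\le C\max_j\min_{I_j}|\Pi|$.

Apply this to the Taylor polynomial at 0 of $v\mapsto P(\Psi(h^\varepsilon v))$. By property 2 and $|\theta|\le1$, the Taylor remainder is at most $Ch^{N\varepsilon}\le Ch^s$. With $W_j=\Psi(h^\varepsilon I_j)$, we obtain
$$
\sigma_n\le C\max_j\min_{W_j}|P|+Ch^s.\tag{9}
$$
This step requires no lower bound on the thickness of the image of $\Psi$.

It remains to bound $\mathcal O(W_j)$ from below. For $t\in[\tau,\tau+1]$, the set $\Phi_{-t}W_j=\Phi_{\tau-t}\Xi(h^\varepsilon I_j)$ has volume at least $ch^{\sum_i(1+\chi_iu)_++(2d+1)\varepsilon}$, by property 3. By property 1, the orbit of a point $\xi$ of this set stays in $U$ up to time $t$, and
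$$
\int_0^t\lambda(\Phi_v\xi)\,dv\le\int_0^t\lambda_0(\Phi_v\xi)\,dv=\bar\lambda\tau+o(\tau).
$$
Thus $G(\xi,t)\ge h^{\bar\lambda u+\varepsilon}$ for large $n$, and
$$
\int_\tau^{\tau+1}\!\!\int_UG(\xi,t)\mathbf 1_{W_j}(\Phi_t\xi)\,d\xi\,dt\ge ch^{K(u)+(2d+2)\varepsilon}.\tag{10}
$$

For $1\le i<n$, let
$$
Y_i=\int_\tau^{\tau+1}\mathbf 1_{\{S_{i+1}>t\}}\mathbf 1_{W_j}(\Phi_tZ_i)\,dt\in[0,1],
$$
and let $p_i$ be its conditional mean given $Z_0,S_1,\dots,Z_{i-1},S_i$. The variable $\exp(\sum_i((1-e^{-1})p_i-Y_i))$ has mean at most 1. Hence
$$
\mathbb P_\lambda\Big(\sum_iY_i\le a/2,\ \sum_ip_i\ge a\Big)\le e^{-a/8}.\tag{11}
$$
By (10) and Assumption 2.2, $\sum_ip_i\ge ch^{-2s+(2d+2)\varepsilon}$, which is a positive power of $n$. So, with probability $1-O(n^{-2})$, all the $\mathcal O(W_j)$ are at least of this order. Then (8) and (9) give
$$
\sigma_n\le Ch^{s-(d+1)\varepsilon}\le Cn^{-\frac{s-(d+1)\varepsilon}{2s+K(u)}}.
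$$
Take $\varepsilon$ small and $u$ close to $u_*$, and apply Proposition 3.1. □

Under the conditions of Remark 3.3, the ergodic theorem gives $n^{-1}\sum_{1\le i<n}\mathcal Q(Z_i^-,\xi)\to\nu_\infty(\xi)$ almost surely [4, Appendix A]. By equicontinuity, the convergence is uniform on a compact neighborhood $U$ of $\overline{\mathcal C_x}$ on which $\nu_\infty>0$. The lower bound on $\sum_ip_i$ therefore holds almost surely for large $n$, and (11) and the Borel–Cantelli lemma complete the argument.

## Appendix C. Proofs of Theorem 3.4 and Corollary 3.7

### C.1 Time spent in a small ball

Let $G_0$ be the survival function for $\lambda_0$, write $B=B(x,h)$, and set
$$
\mu_t=\int_EG_0(\xi,t)\mathbf 1_B(\Phi_t\xi)\,d\xi.
$$

**Proposition C.1.** *In situations (I) and (II), for every $u\in(0,\infty]$,*
$$
\int_0^{u|\log h|}\mu_t\,dt\le h^{D_u-o(1)},\qquad\text{where }D_u=\inf_{[0,u)}K.
$$

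*Proof.* Let $\Omega_t=\{y\in B:\Phi_{-v}y\in E\text{ for }0\le v\le t\}$. Liouville's formula gives $\int\operatorname{div}b\,dm=\sum_i\chi_i$ and
$$
\mu_t=\int_{\Omega_t}\exp\Big(-\int_0^t(\lambda_0+\operatorname{div}b)(\Phi_{-v}y)\,dv\Big)dy.\tag{12}
$$

*Situation (II).* Put $u_1=1/|\chi_d|$, fix $0<u'<u_1$, and let $t'=u'|\log h|$. Lemma A.1 and (12) give, uniformly in $t\le t'$,
$$
\mu_t\le h^{d-o(1)}e^{-(\bar\lambda+\sum_i\chi_i)t}=h^{K(t/|\log h|)-o(1)}.
$$
This settles the case $u<u_1$.

If $t\ge t'$ and $\Phi_t\xi\in B$, the orbit of $\xi$ follows $\mathcal C_x$ during its last $t'$ units of time. Hence $G_0(\xi,t)\le h^{\bar\lambda u'-o(1)}e^{-c(t-t')}$. To treat all earlier histories at once, introduce the finite measure
$$
\varpi(W)=\int_0^\infty(1+t)^{-2}\,\mathrm{Leb}(E\cap\Phi_{-t}W)\,dt .
$$
Since $(1+t)^2e^{-c(t-t')}\le C(1+t')^2$ for $t\ge t'$, we have
$$
\int_{t'}^\infty\mu_t\,dt\le h^{\bar\lambda u'-o(1)}\varpi(B).
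$$
By Besicovitch's differentiation theorem [19, Theorem 2.12], the ratio $\varpi(B(x,h))/m(B(x,h))$ has a finite limit for $m$-almost every $x$. The last integral is therefore at most $h^{\bar\lambda u'+\underline{\dim}\,m-o(1)}$.

Condition (2) says that $\bar\lambda u_1+\underline{\dim}\,m\ge K(u_1)$, and $K(u_1)\ge D_u$ for $u\ge u_1$. Letting $u'\uparrow u_1$ gives the result.

*Situation (I).* Compactness gives two facts about orbit segments contained in $\overline E$.

- They stay in any prescribed neighborhood of $\Gamma$, except for a bounded time at each end. Otherwise a limit of segments would be another complete orbit.
- Their time averages of a continuous function converge uniformly to its $m$-integral as their duration grows, since $m$ is the only invariant probability on $\overline E$.

We claim that, for every $\varepsilon>0$, all small $h$ and all $t\ge0$,
$$
\mathrm{Leb}(\Omega_t)\le Ce^{\varepsilon t}\prod_i\min(h,e^{\chi_it}).\tag{13}
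$$
Let $l$ be the number of indices with $e^{\chi_it}\ge h$. It takes finitely many values, which we treat separately. The case $l=d$ is trivial. Otherwise $\chi_{l+1}<0$, and either $l=0$ or $\chi_l>\chi_{l+1}$.

For an equilibrium, let $\Sigma=\mathbb R^d$, $p=1$ and $f=\Phi_{-1}$. For a cycle of period $p$, let $\Sigma$ be the hyperplane through $x$ orthogonal to $b(x)$, and let $f$ be the backward Poincaré map near $x$. Choose linear coordinates $(z_1,z_2)$ on $\Sigma$, centered at $x$, in which $\nabla f(x)=A_1\oplus A_2$, where $A_2$ carries the eigenvalues of modulus $e^{-p\chi_i}$, $i>l$. The spectral gap allows us to choose norms with $\|A_1\|<\|A_2^{-1}\|^{-1}$.

Fix a small $\eta>0$. On a small enough open ball $W\subset\Sigma$ around $x$, every average of $\nabla f$ is invertible and preserves the cone $\{|z_1|\le|z_2|\}$. Thus $f$ preserves this cone for differences of points as well as for tangent vectors. For fixed $z_1$, the map
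$$
z_2\mapsto(f^J(z_1,z_2))_2
$$
is therefore injective on the set where $z,f(z),\dots,f^J(z)$ all lie in $W$. As in Lemma A.2, its differential is a product of $J$ matrices close to $A_2$, so its Jacobian is at least $(e^{-\eta}|\det A_2|)^J$. Its image is bounded. This set of values of $z_2$ thus has volume at most
$$
C\exp\Big(J\Big(\eta+p\sum_{i>l}\chi_i\Big)\Big).\tag{14}
$$

Every $y\in\Omega_t$ equals $\Phi_v(z)$ with $z\in\Sigma$ and $|z-x|+|v|\le Ch$, where $v=0$ for an equilibrium. For small $h$, the first fact shows that the backward orbit of $z$ stays as close to $\Gamma$ as we wish up to time $t-C$. Return times from $W$ are close to $p$, and points of $f(W)$ close enough to $\Gamma$ lie in $W$. Hence (14) applies with some $J\ge(1-\eta)t/p-C$ independent of $y$. Integrating over $z_1$, and over $v$ for a cycle, contributes a factor $Ch^l$. Taking $\eta$ small proves (13).

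The second fact, (12) and (13) give $\mu_t\le Ce^{\varepsilon t}h^{K(t/|\log h|)}$ for every $\varepsilon>0$. Since $K(a)\ge\bar\lambda a$ for all $a\ge0$,
$$
\mu_t\le Ce^{-\varepsilon t}\,h^{(1-2\varepsilon/\bar\lambda)K(t/|\log h|)}.
$$
Integrate in $t$ and let $\varepsilon\to0$. □

### C.2 Comparison of two rates

Let $\phi\ge0$ be smooth and supported in the unit ball, with $\phi(0)=1$. For a small fixed $\eta>0$ and all $h\le1$, the rate
$$
\lambda_1=\lambda_0-\eta h^s\phi((\cdot-x)/h)
$$
belongs to $\mathcal H$. By the two-point bound [22, Theorem 2.2], the minimax risk is at least $ch^s$ whenever the Kullback–Leibler divergence between the laws of the data under $\lambda_0$ and $\lambda_1$ is at most 1.

Given $Z_i=\xi$, and for $T\le\infty$, the divergence between the two laws of $\min(S_{i+1},T)$, including their atoms, equals
$$
\int_0^TG_0(\xi,t)\Big(\lambda_0\log\frac{\lambda_0}{\lambda_1}-\lambda_0+\lambda_1\Big)(\Phi_t\xi)\,dt .
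$$
The bracket is at most $Ch^{2s}\mathbf 1_B$. The transitions to $Z_{i+1}$ add no divergence if $T=\infty$, or if $\mathcal Q(y,\cdot)$ does not depend on $y$. For $i\ge1$, the density of $Z_i$ is at most $q_+$. In both cases, the chain rule bounds the total divergence by
$$
Ch^{2s}\Big(1+n\int_0^T\mu_t\,dt\Big).\tag{15}
$$

*Proof of Theorem 3.4.* Take $T=\infty$, $0<D'<D$ and $h=n^{-1/(2s+D')}$. By Proposition C.1, (15) tends to 0, so $\mathcal R_n\ge cn^{-s/(2s+D')}$. Let $D'\uparrow D$ and combine with Theorem 3.2. □

*Proof of Corollary 3.7.* Let $\gamma>\gamma_*$, and modify the estimator by setting $w_t=0$ at ages $\gamma\log n$ and beyond. It then depends only on the censored data. Proposition 3.1 is unchanged, and (8) holds with occupation counted at ages below $\gamma\log n$. Appendix B.3 uses only the ages in $[\tau,\tau+1]$, which are below $\gamma\log n$ for large $n$ when $u$ is close to $u_*$. Together with $\mathcal R_n^\gamma\ge\mathcal R_n$, this gives the first statement.

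Let $\gamma<\gamma_*$, and choose $u<u_*$ with $\gamma<u/(2s+D)$. Then $D_u>D$, because $u_*$ is the smallest minimizer of $K$. Choose $D'\in(D,D_u)$ with $\gamma\le u/(2s+D')$, and put $h=n^{-1/(2s+D')}$. Now $T=\gamma\log n\le u|\log h|$, so (15) tends to 0 by Proposition C.1. Hence $\mathcal R_n^\gamma\ge ch^s$. □
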